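# Minimax Guarantees for Prediction with Smooth Densities under Uniform Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far the statistical guarantees of Arvanitis (2022) for prediction via kernel density estimators can be improved. The data are stationary and uniformly mixing, with square root summable coefficients. Their joint density is compactly supported and Hölder of order $s\le2$. The cost is Lipschitz, and its expectation is strongly convex in the $L_2$ norm of the law of the $d$ predictors. In the worst case over bounded function classes, the minimax squared error has order $T^{-s/(s+d)}$, and the kernel program attains it. We also find the exact worst-case order over classes with Lebesgue $L_2$ entropy $O(\epsilon^{-d/\alpha})$, for every $\alpha>0$. It has three regimes, with a necessary logarithm on one boundary. When $0<\alpha<\max(s,d/2)$, the two restrictions together give a polynomially faster rate than either gives alone, and no bandwidth and penalty level fixed independently of the class let the kernel program attain it.

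**Keywords:** Minimax lower bounds, Kernel Estimator, Uniform Mixing, Oracle Inequalities, Metric Entropy, Lipschitz costs, Strong Convexity.

## 1 Introduction

Arvanitis [1] studies regularized prediction in which the expected cost is computed under a kernel estimator of the joint density of predictors and responses. His Theorem 2 has an unusual feature. It places no restriction on the complexity of the function class, and relies instead on two derivatives of the density. With $T$ observations in $\mathbb R^n$ and the best bandwidth, it bounds the squared $L_2$ error by a multiple of $T^{-1/(n+2)}$. This note asks how much smoothness of the density is worth for prediction, both alone and together with a complexity restriction.

We first show that the same program attains $T^{-2/(d+2)}$, where $d<n$ is the number of predictors, and that no estimator does better over all bounded classes. We then find the worst-case minimax rate for every density smoothness $s\le 2$ and every polynomial entropy bound. Take, for example, one predictor, one response and $s=2$. The exponent in [1] is $1/4$, and the optimal one is $2/3$. For the class of Lipschitz functions, with no smoothness of the density, the classical exponent is also $2/3$. Under both restrictions it is exactly $3/4$.

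The closest earlier work is that of Rakhlin, Sridharan, and Tsybakov [11]. For iid data, quadratic cost and uniform empirical entropy $O(\epsilon^{-d/\alpha})$, they obtain the distribution-free rates $T^{-2\alpha/(2\alpha+d)}$, $T^{-1/2}\log T$ and $T^{-\alpha/d}$, for $\alpha$ above, equal to and below $d/2$ respectively. We show that a smooth density improves these polynomially exactly when $\alpha<\max(s,d/2)$. Our estimator borrows their scheme of selecting among the leaders of the cells of a partition. We compute the leaders by the kernel program, and the gain comes from a sharp analysis of that program on a small cell.

Section 2 contains the framework and an oracle inequality for the kernel program. Section 3 contains the minimax rates and the examples on which the kernel program misses them. The proofs are in Section 4.

## 2 An Oracle Inequality for the Kernel Program

The sample is $z_t=(X_t,Y_t)\in\mathbb R^d\times\mathbb R^m$, $t=1,\dots,T$, with $d,m\ge1$ and $n=d+m$. We write $P$ for the law of $z_0$, $p$ for its density and $Pg=\int g\,dP$. A subscript $X$ denotes a marginal density of the predictors. For $b\in(0,1]$ the kernel estimator is
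$$\hat p(z)=\frac1{Tb^n}\sum_{t=1}^T\mathcal K\Big(\frac{z-z_t}{b}\Big).$$

**Assumption 1.** *(i) $(z_t)_{t\in\mathbb Z}$ is strictly stationary, and its phi-mixing coefficients satisfy $\sum_{j\ge1}\sqrt{\phi_j}\le\Phi$. (ii) $\mathcal K$ is a symmetric Lipschitz probability density supported in $[-1,1]^n$. (iii) $p$ vanishes outside $[-1,1]^n$, and $\|p\|_{C^s(\mathbb R^n)}\le B$ for some $s\in(0,2]$.*

Here $C^s$ is the usual Hölder space. For integer $s$ we require only that the derivatives of order $s-1$ be Lipschitz. Up to scaling, the case $s=2$ contains the framework of [1], with differentiability understood on all of $\mathbb R^n$. As in [1], the density is not bounded away from zero.

Let $\mathcal X=[-2,2]^d$, with Lebesgue measure $\mu$. We write $\|\cdot\|_\mu$ for the norm of $L_2(\mu)$, and $\|f\|_2^2=\int f^2p_X$. For a cost $\mathcal L$ put $\ell_f(x,y)=\mathcal L(f(x),y)$.

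**Assumption 2.** *(i) $\mathcal F$ is a set of measurable functions $\mathcal X\to[-1,1]$. (ii) $\mathcal L$ is bounded and measurable on $[-1,1]\times[-2,2]^m$, and $L$-Lipschitz in its first argument. (iii) For some $f^\star\in\mathcal F$ and $\kappa>0$,*
$$\mathcal E(f):=P\ell_f-P\ell_{f^\star}\ge\tfrac\kappa2\|f-f^\star\|_2^2\qquad\text{for all }f\in\mathcal F.$$

Part (iii) holds if $\mathcal F$ is convex and $f^\star$ minimizes a $\kappa$-strongly convex expected cost. The solution need not be interior. The measure behind the $L_2$ norm is left implicit in [1], and we use the law of the predictors, as in Chapter 14 of Wainwright [16]. Since $p_X$ is bounded, our upper bounds on $\mathcal E$ also cover strong convexity in $\|\cdot\|_\mu$. Our lower bounds concern $\|\cdot\|_2$.

Given $\mathcal G\subseteq\mathcal F$, a semi-norm $\|\cdot\|_{\mathcal F}$ and $\lambda\ge0$, the kernel program of [1] is
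$$f_T\in\arg\min_{f\in\mathcal G}\int\ell_f\,\hat p+\lambda\|f\|_{\mathcal F}.\tag{1}$$
We assume that measurable minimizers exist. The letters $c,C$ denote positive constants that depend only on $n,s,B,\Phi,\mathcal K,L,\kappa$ and, from Section 3 on, the entropy parameters $\alpha,A$.

**Theorem 1** (Oracle Inequality). *Suppose that Assumptions 1 and 2 hold, that $\mathcal G$ has $\|\cdot\|_\mu$-diameter at most $\omega$, and that $g\in\mathcal G$. For all $T\ge1$ and $u\ge1$, with probability at least $1-e^{-u}$,*
$$\mathcal E(f_T)\le C\left[\mathcal E(g)+\lambda\|g\|_{\mathcal F}+\omega b^s+\min\left\{\frac u{Tb^d},\ \omega\sqrt{\frac u{Tb^d}}\right\}\right].\tag{2}$$

With $\mathcal G=\mathcal F$ and $g=f^\star$, the stochastic term $1/(\sqrt Tb^n)$ of [1] becomes $1/(Tb^d)$, so the dimension of the response leaves the rate. If $b=T^{-1/(s+d)}$ and $\lambda\|f^\star\|_{\mathcal F}=O(b^s)$, the squared error is $O_{\mathbb P}(T^{-s/(s+d)})$. The factor $\omega$ in the bias term is what the next section exploits.

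## 3 Minimax Rates for Prediction Problems with Lipschitz Costs

We say that a set of functions has *exponent* $\alpha\ge0$, with constant $A$, if for every integer $k\ge1$ it can be partitioned into at most $2^k$ cells of $\|\cdot\|_\mu$-diameter at most $Ak^{-\alpha/d}$. For $\alpha>0$ this corresponds to entropy $O(\epsilon^{-d/\alpha})$. The unit ball of $C^\alpha(\mathcal X)$ is an example (van der Vaart and Wellner [15], Theorem 2.7.1), but the functions need not be smooth. Every class in Assumption 2 has exponent $0$, which is the case treated in [1]. Define
$$\rho_T=\begin{cases}T^{-\frac{s+\alpha}{s+\alpha+d}},&\alpha\le s,\\[2pt] T^{-\frac{s+\alpha}{2s+d}},&s<\alpha<d/2,\\[2pt] T^{-1/2}\log T,&s<\alpha=d/2,\\[2pt] T^{-\frac{2\alpha}{2\alpha+d}},&\alpha>\max(s,d/2).\end{cases}\tag{3}$$

All lower bounds are for the *iid least squares problem*. There the data are independent and $\mathcal L(a,y)=(a-y_1)^2/2$, so that $L=3$ and $\kappa=1$ on convex classes. In these bounds $A$ and $B$ exceed constants that depend only on $n,s,\alpha$, and $T$ is sufficiently large.

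**Theorem 2** (Minimax Rates). *Let $s\in(0,2]$ and $\alpha\ge0$.*

**A.** *Suppose that Assumptions 1 and 2 hold and that $\mathcal F$ has exponent $\alpha$. For every $T\ge2$ there is an $\mathcal F$-valued estimator $\hat f$, not depending on the law of the process, such that for all $u\ge1$,*
$$\mathbb P\big(\mathcal E(\hat f)>Cu\rho_T\big)\le3e^{-u}.\tag{4}$$
*In particular $\mathbb E\|\hat f-f^\star\|_2^2\le C\rho_T$.*

**B.** *For every large $T$ there is a convex class $\mathcal F$ of exponent $\alpha$, satisfying Assumption 2.(i), for which in the iid least squares problem*
$$\inf_{\hat f}\sup_p\ \mathbb E\|\hat f-f^\star\|_2^2\ge c\rho_T.\tag{5}$$
*The infimum is over all estimators, and the supremum is over the densities of Assumption 1.(iii).*

**C.** *If $\alpha\le s$ or $\alpha>d/2$, then (5) holds for the unit ball of $C^\alpha(\mathcal X)$, or of the bounded measurable functions when $\alpha=0$. It holds even if $f^\star$ is the regression function and has norm at most $1/2$.*

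The regimes have different causes. In the first, the hardest predictor densities are as small as $T^{-(s-\alpha)/(s+\alpha+d)}$ on a fixed cube, so that a smooth joint density can carry a rough regression function. In the second, and on the logarithmic boundary, our examples have regression functions outside $\mathcal F$, and $f^\star$ is a vertex of a polytope that depends on $T$. In the last, smoothness of the density does not help. Part **C** with $\alpha=0$ shows that the rate $T^{-s/(s+d)}$ from Theorem 1 is optimal even under the interiority condition of [1].

Two of the exponents have relatives in density estimation. The exponent $(s+\alpha)/(2s+d)$ appears for adversarial losses indexed by smoothness classes (Liang [6]; Uppal, Singh, and Póczos [14]). The exponent $s/(s+d)$ appears in the study of low density regions by Patschkowski and Rohde [9]. Such regions also change Wasserstein rates (Niles-Weed and Berthet [8]).

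The example in [1] uses a ball of a Reproducing Kernel Hilbert Space (RKHS). If the reproducing kernel is only known to be bounded, the usual rate is $T^{-1/2}$ (see Caponnetto and De Vito [3]). In the worst case over such spaces, a smooth density improves on it exactly when $d<2s$.

**Corollary 1** (Bounded Reproducing Kernels). *Consider unit balls of separable RKHSs on $\mathcal X$ with measurable reproducing kernel bounded by one. If $d\le2s$, then under Assumptions 1 and 2, (4) holds uniformly over these balls with $\rho_T=T^{-(2s+d)/(2s+3d)}$, and for every large $T$ one of them satisfies (5). If $d>2s$, then for every large $T$ one of them satisfies (5) with $T^{-1/2}$ in place of $\rho_T$.*

The estimator of Theorem 2.**A** uses $s$ and $\alpha$, and solves (1) on exponentially many cells. We make no claim of computational efficiency. The last result shows that a single program over $\mathcal F$, tuned to $T,s,\alpha$, cannot replace it.

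**Theorem 3** (Suboptimality of the Kernel Program). *Let $s\in(0,2]$ and $0<\alpha<\max(s,d/2)$, and let $\mathcal K$ satisfy Assumption 1.(ii). There is $\varepsilon>0$ with the following property. For every large $T$ and all deterministic $b\in(0,1/8]$ and $\lambda\ge0$, there is an iid least squares problem satisfying Assumptions 1 and 2, with $\mathcal F$ convex of exponent $\alpha$, in which the solution of (1) with $\mathcal G=\mathcal F$ and $\|\cdot\|_{\mathcal F}=\|\cdot\|_\infty$ satisfies*
$$\mathbb E\|f_T-f^\star\|_2^2\ge cT^{\varepsilon}\rho_T.$$

## 4 Proofs

We need a conditional Bernstein inequality. Unconditional inequalities of this kind are due to Samson [12], and the maximal inequality in the proof is of a classical type (see Peligrad [10]). Put $\mathcal A_i=\sigma(z_t:t\le i)$.

**Lemma 1.** *Suppose that Assumption 1.(i) holds, $|g|\le M$ and $Pg^2\le\sigma^2$. For $N\ge1$ and $u\ge1$, almost surely,*
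$$\mathbb P\left(\Big|\frac1N\sum_{t=i+1}^{i+N}g(z_t)-Pg\Big|>C\Big(\sigma\sqrt{\frac uN}+\frac{Mu}N\Big)\,\Big|\,\mathcal A_i\right)\le e^{-u}.$$
*Here $g,\sigma,M$ may depend measurably on $\mathcal A_i$. If they are deterministic, the $L^u(\mathbb P)$ norm of the deviation is at most $C(\sigma\sqrt{u/N}+Mu/N)$.*

*Proof.* We may assume $\sigma\le M$. Let $S_{j,j'}=\sum_{t=j+1}^{j'}(g(z_t)-Pg)$. For fixed $g$ we have $|\mathrm{Cov}(g(z_0),g(z_j))|\le2\sqrt{\phi_j}\sigma^2$ (Davidson [4], Chapter 14), so $\mathrm{Var}\,S_{j,j'}\le(1+4\Phi)\sigma^2(j'-j)$. By monotonicity $\sqrt{\phi_r}\le\Phi/r$, so $\phi_r\le1/8$ for some $r\ge1$ depending only on $\Phi$. Almost surely, the conditional law of $(z_t)_{t\ge j+r}$ given $\mathcal A_j$ is within $1/8$ of its law in total variation. The exceptional set does not depend on $g$.

Fix a length $l$ and put $\Lambda=\sigma\sqrt{8(1+4\Phi)l}+2rM$. Bounding the first $r-1$ terms directly and applying Chebyshev's inequality to the rest gives
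$$\mathbb P(|S_{j,j'}|>\Lambda\mid\mathcal A_j)\le1/4,\qquad i\le j\le j'\le j+l.$$
Let $S_j^*=\max_{j\le j'\le j+l}|S_{j,j'}|$. Stopping at the first $j'$ with $|S_{j,j'}|>2\Lambda$ gives
$$\tfrac34\,\mathbb P(S_j^*>2\Lambda\mid\mathcal A_j)\le\mathbb P(|S_{j,j+l}|>\Lambda\mid\mathcal A_j)\le\tfrac14.$$
At that time $|S_{j,j'}|\le3\Lambda$. Restarting there, induction yields $\mathbb P(S_j^*>3k\Lambda\mid\mathcal A_j)\le3^{-k}$. Hence $\mathbb E[e^{S_j^*/(3\Lambda)}\mid\mathcal A_j]\le\sum_{k\ge0}e^{k+1}3^{-k}<e^4$.

Split the sum into $k=\lceil u\rceil$ consecutive blocks of length at most $l=\lceil N/k\rceil$. Successive conditioning and Markov's inequality give $\mathbb P(|S_{i,i+N}|>15k\Lambda\mid\mathcal A_i)\le e^{-k}$, and $k\Lambda\le C(\sigma\sqrt{uN}+Mu)$. Integrating the tail gives the moment bound. □

*Proof of Theorem 1.* We may assume $0<\omega\le2^{d+1}$. Put $\nu=u/(Tb^d)$. If $\nu\ge1$, then (2) follows from $\mathcal E(f_T)\le\mathcal E(g)+C\omega$, so let $\nu<1$. Put $\bar p=\mathbb E\hat p$. Taylor's formula and the symmetry of $\mathcal K$ give $|\bar p-p|\le Cb^s$, and thus $\bar p_X\le p_X+Cb^s\le C$.

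For $x\in\mathcal X$ define
$$G_x(a)=\int\mathcal L(a,y)(\hat p-\bar p)(x,y)\,dy,\qquad D(x,a)=\liminf_{j\to\infty}j\,|G_x(a+1/j)-G_x(a)|.$$
The function $G_x$ is Lipschitz, and $D(x,\cdot)=|G_x'|$ almost everywhere on $(-1,1)$. Each difference quotient is a centered sample mean of a function that is bounded by $Cb^{-d}$ and has second moment at most $Cb^{-d}\bar p_X(x)$. By Lemma 1 and Fatou's lemma,
$$\|D(x,a)\|_{L^{3u}(\mathbb P)}\le M(x):=C\sqrt{\nu\,w(x)},\qquad w:=\bar p_X+\nu.$$

We subtract a quadratic offset, in the spirit of Liang, Rakhlin, and Sridharan [7], but separately at each $x$. For $\gamma>0$ put
$$H(x)=\int_{-1}^1\big(D(x,a)-2\gamma w(x)|a-g(x)|\big)_+\,da.$$
Integrating $G_x'$ gives, for all $a\in[-1,1]$,
$$|G_x(a)-G_x(g(x))|\le\gamma w(x)(a-g(x))^2+H(x).\tag{6}$$
Since $(D-t)_+\le\min(D,D^3/t^2)$, Minkowski's inequality yields
$$\|H(x)\|_{L^u(\mathbb P)}\le2\int_0^\infty\min\Big(M(x),\frac{M(x)^3}{4\gamma^2w(x)^2t^2}\Big)dt=\frac{2M(x)^2}{\gamma w(x)}\le\frac{C\nu}\gamma.$$
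By the inequalities of Minkowski and Markov, $\int H\,d\mu\le C\nu/\gamma$ with probability at least $1-e^{-u}$.

On this event, integrate $\ell_{f_T}-\ell_g$ against $p=\hat p-(\bar p-p)-(\hat p-\bar p)$. The optimality of $f_T$, the bias bound and (6) give
$$\mathcal E(f_T)-\mathcal E(g)\le\lambda\|g\|_{\mathcal F}+C\omega b^s+\gamma\int w\,(f_T-g)^2d\mu+\frac{C\nu}\gamma.$$
The integral is at most $C\omega^2$, so $\gamma=\sqrt\nu/\omega$ gives (2) with the second entry of the minimum. The integral is also at most
$$\|f_T-g\|_2^2+C(b^s+\nu)\omega^2\le\tfrac4\kappa\big(\mathcal E(f_T)+\mathcal E(g)\big)+C(\omega b^s+\nu),$$
so $\gamma=\kappa/8$ gives (2) with the first entry. The choice between the two is deterministic. □

*Proof of Theorem 2.A.* We will use the identity
$$\frac{s+\alpha}{2s+d}-\frac{2\alpha}{2\alpha+d}=\frac{(\alpha-s)(2\alpha-d)}{(2s+d)(2\alpha+d)}.\tag{7}$$
For $j\ge0$ put $\epsilon_j=2^{-j\alpha/d}$. Fix a partition of $\mathcal F$ into at most $2^{2^j}$ cells of diameter at most $A\epsilon_j$. Let $\pi_jf$ be a fixed representative of the cell containing $f$.

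*The leaders.* Take $b=T^{-1/(s+\alpha+d)}$ if $\alpha\le s$, and $b=T^{-1/(2s+d)}$ otherwise. Let $J=\lceil\log_2b^{-d}\rceil$. On each cell of level $J$, solve (1) with $\lambda=0$ and the first $\lfloor T/2\rfloor$ observations. Let $\mathcal H$ consist of one solution from each cell, and let $f^\circ$ be the one from the cell of $f^\star$. Apply Theorem 1 with $g=f^\star$ and $\omega=Ab^\alpha$. With probability at least $1-e^{-u}$,
$$\mathcal E(f^\circ)\le Cu\,b^{s+\alpha}\le Cu\rho_T,\tag{8}$$
where the last step uses (7) in the fourth case of (3).

*The selection.* Let $P'$ be the empirical measure of the remaining observations. If $\alpha\le s$, put $\pi f=f$ and $\hat R(f)=P'\ell_f$.

If $\alpha>s$, we chain robust mean estimates, as Bartl and Mendelson [2] do. Put $I=\lceil\log_2T^{d/(2\alpha+d)}\rceil\le J$ and $\pi=\pi_I$, and redefine $\pi_{J+1}f=f$. Let
$$\hat R(f)=P'\ell_{\pi f}+\sum_{j=I}^JP'\big[\ell_{\pi_{j+1}f}-\ell_{\pi_jf}\big]_{\tau_j},\qquad\tau_j=\epsilon_j\sqrt{T/2^j},$$
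where $[\cdot]_\tau$ is truncation to $[-\tau,\tau]$. In both cases $\hat f$ minimizes $\hat R$ over $\mathcal H$.

*The analysis.* Condition on the first half of the sample, and suppose first that $\alpha>s$. As $f$ ranges over $\mathcal H$, there are at most $2^{3\cdot2^j}$ links $\ell_{\pi_{j+1}f}-\ell_{\pi_jf}$. Each has second moment at most $C\epsilon_j^2$, because $p_X$ is bounded. Truncation therefore changes its mean by at most $C\epsilon_j^2/\tau_j$.

Apply Lemma 1 to each truncated link, with $5u2^j$ in place of $u$. Outside an event of probability at most $\sum_j2^{3\cdot2^j}e^{-5u2^j}\le e^{-u}$, the sum in $\hat R(f)$ differs from $P(\ell_f-\ell_{\pi f})$ by at most
$$Cu\sum_{j=I}^J\epsilon_j\sqrt{2^j/T}=\frac{Cu}{\sqrt T}\sum_{j=I}^J2^{j(1/2-\alpha/d)}\le Cu\rho_T.$$
Indeed, the last sum is dominated by its final term if $\alpha<d/2$ and by its first term if $\alpha>d/2$. It has $O(\log T)$ equal terms if $\alpha=d/2$.

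In both cases, $\pi f$ takes at most $\exp(CT\rho_T)$ values on $\mathcal H$, and $\|\pi f-f\|_2^2\le C\rho_T$. For $\alpha>s$ this uses $T^{-2\alpha/(2\alpha+d)}\le C\rho_T$, which follows from (7). By Lemma 1, a union bound and Assumption 2.(iii), with probability at least $1-e^{-u}$, all $f\in\mathcal H$ satisfy
$$|(P'-P)(\ell_{\pi f}-\ell_{f^\star})|\le C\big(\|\pi f-f^\star\|_2\sqrt{u\rho_T}+u\rho_T\big)\le\tfrac12\mathcal E(f)+Cu\rho_T.$$
Thus $|\hat R(f)-P'\ell_{f^\star}-\mathcal E(f)|\le\frac12\mathcal E(f)+Cu\rho_T$ on $\mathcal H$. Since $\hat R(\hat f)\le\hat R(f^\circ)$, we get $\mathcal E(\hat f)\le3\mathcal E(f^\circ)+Cu\rho_T$, and (8) gives (4). □

The next standard estimate verifies the entropy condition in our examples. For $\alpha=0$ there is nothing to verify.

**Lemma 2.** *Let $\alpha>0$. Let $E_i$ be a centered ball of radius $D_i^{-\alpha/d}$ in a $D_i$-dimensional subspace of $L_2(\mu)$, where $D_{i+1}\ge2D_i$. Then $\sum_iE_i$ has exponent $\alpha$, with a constant that depends only on $\alpha/d$. The same holds for any subset of the sum of two such sets.*

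*Proof.* By comparison of volumes, for $x\ge0$ a $D$-dimensional ball of radius $r$ is covered by at most $2^x$ balls of radius $3r2^{-x/D}$. Given $k$, use $x_i=\sqrt{kD_i}/8$ when $D_i\le k$, and $x_i=0$ otherwise. Then $\sum_ix_i\le k/2$, which leaves room for a second set. The radii add up to at most
$$3\sum_{D_i>k}D_i^{-\alpha/d}+3\sum_{D_i\le k}D_i^{-\alpha/d}\,2^{-\sqrt{k/D_i}/8}\le Ck^{-\alpha/d}.\qquad□$$

*Proof of Theorem 2.B.*

*The densities.* Let $Q=[0,\frac12]^d$ and $Q'=[-\frac18,\frac58]^d$. Fix smooth probability densities $w_0,w_1$ supported in $[-1,1]^d$, with $w_0=0$ and $w_1=1$ on $Q'$. Fix a smooth symmetric density $q$ supported in $[-1,1]^m$, and put $q_2=\int y_1^2q(y)\,dy$. For $\delta\in(0,1]$ and a smooth $\eta$ supported in $Q$ with $|\eta|\le q_2/2$, set
$$p_{\delta,\eta}(x,y)=q(y)\big[(1-\delta)w_0(x)+\delta w_1(x)+\delta y_1\eta(x)/q_2\big].\tag{9}$$
This is a density. Its predictor marginal equals $\delta$ on $Q'$, and its regression function is $\eta$. It satisfies Assumption 1.(iii), with a fixed $B$, whenever $\delta\|\eta\|_{C^s}\le1$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives
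$$\mathrm{KL}(p_{\delta,\eta},p_{\delta,\eta'})\le2\delta\|\eta-\eta'\|_\mu^2/q_2.\tag{10}$$
If $\mathcal F$ consists of functions supported in $Q$, then $f^\star$ is the $L_2(\mu)$ projection of $\eta$ on $\mathcal F$.

*The class.* Fix a smooth $\psi$, compactly supported in $(0,1)^d$, with $|\psi|\le1$, $\int\psi=0$ and $c_\psi:=\int\psi^2>0$. Take $M$ disjoint cubes $Q_1,\dots,Q_M\subseteq Q$ of common volume $V\asymp1/M$, with $Q_1=Q$ if $M=1$. Divide $Q_i$ into $N_i\ge64$ equal cubes of side $h_i$. Let $\psi_{il}$ be the copy of $\psi$, with the same height, on the $l$-th of them. For $v\in\{\pm1\}^{N_i}$ put $\Psi_{i,v}=\sum_lv_l\psi_{il}$.

The Varshamov–Gilbert bound (Tsybakov [13], Lemma 2.9) gives a set $\mathcal V_i$ of at least $2^{N_i/8}$ sign vectors with pairwise Hamming distances at least $N_i/8$. Hence
$$\langle\Psi_{i,v},\Psi_{i,v}-\Psi_{i,v'}\rangle_\mu\ge c_\psi V/4\qquad\text{for distinct }v,v'\in\mathcal V_i.\tag{11}$$
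Attach a label $\chi_i(v)\in\{\pm1\}$ to each $v\in\mathcal V_i$. For amplitudes $0<2a_i\le\theta_i$, put
$$t_i=\tfrac14\sqrt{c_\psi a_i\theta_i},\qquad f_{i,v}=a_i\Psi_{i,v}+t_i\chi_i(v)1_{Q_i},\qquad\mathcal F=\sum_{i=1}^M\mathrm{conv}\{f_{i,v}:v\in\mathcal V_i\}.$$
The regression functions are $\eta=\sum_i\theta_i\Psi_{i,v_i}$ with $v_i\in\mathcal V_i$. For a small constant $c_0$ we require
$$\theta_i\le c_0,\qquad\delta\theta_i\le c_0h_i^s,\qquad T\delta V\theta_i^2\le c_0N_i.\tag{12}$$
The first two conditions make (9) admissible and give Assumption 2.(i).

Since $\Psi_{i,v}$ is orthogonal to $1_{Q_i}$, (11) gives, for $v'\ne v$,
$$\langle\theta_i\Psi_{i,v}-f_{i,v},\,f_{i,v'}-f_{i,v}\rangle_\mu\le-(\theta_i-a_i)a_ic_\psi V/4+2t_i^2V\le0.$$
This is the variational inequality for a projection, so $f^\star=\sum_if_{i,v_i}$. Given an estimator $\hat f$, let $\hat\chi_i\in\{\pm1\}$ be the sign of $\int_{Q_i}\hat f\,d\mu$. By the Cauchy–Schwarz inequality,
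$$\|\hat f-f^\star\|_2^2\ge\delta V\sum_it_i^2\,1\{\hat\chi_i\ne\chi_i(v_i)\}.\tag{13}$$

*The labels.* We choose them by the second moment argument behind the leftover hash lemma of Impagliazzo, Levin, and Luby [5]. Draw all labels and all $v_i$ independently and uniformly. The estimator may depend on the labels. Let $\Pi$ be the posterior of $v_i$ given the sample and the other $v_{i'}$. The labels carry no information on $v_i$, because (9) does not involve them.

By Fano's inequality (Wainwright [16], Chapter 15), if all pairwise divergences are at most $D$, no rule identifies a uniform element of $\mathcal V_i$ with probability above $(D+\log2)/\log|\mathcal V_i|$. By (10) and (12) we may take $D\le Cc_0N_i$. Hence $\mathbb E\max_v\Pi(v)\le1/4$ for small $c_0$. Averaging over the labels first,
$$\mathbb E[\hat\chi_i\chi_i(v_i)]\le\mathbb E\Big|\sum_v\Pi(v)\chi_i(v)\Big|\le\mathbb E\Big(\sum_v\Pi(v)^2\Big)^{1/2}\le\Big(\mathbb E\max_v\Pi(v)\Big)^{1/2}\le\frac12.$$
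Each indicator in (13) therefore has mean at least $1/4$. This holds however the estimator is chosen for each labelling. So there is a labelling for which every estimator has Bayes risk at least
$$c\,\delta V\sum_ia_i\theta_i.\tag{14}$$

*The parameters.* Off the logarithmic boundary take $M=1$, drop the index $i$, and choose as follows, with $c_1$ a small constant.

| Case | $h\asymp$ | $\delta$ | $\theta$ | $a$ |
|---|---|---|---|---|
| $\alpha\le s$ | $T^{-1/(s+\alpha+d)}$ | $h^{s-\alpha}$ | $c_1h^\alpha$ | $c_1h^\alpha/2$ |
| $s<\alpha<d/2$ | $T^{-1/(2s+d)}$ | $1$ | $c_1h^s$ | $c_1h^\alpha/2$ |
| $\alpha>\max(s,d/2)$ | $T^{-1/(2\alpha+d)}$ | $1$ | $c_1h^\alpha$ | $c_1h^\alpha/2$ |

Since $N=(2h)^{-d}$, every row satisfies (12) and $2a\le\theta$, and makes (14) of order $\rho_T$. The class lies in the sum of an $N$-dimensional ball of radius $N^{-\alpha/d}$ and a one-dimensional ball of radius $1$, so Lemma 2 applies.

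Finally let $s<\alpha=d/2$. Fix $\frac12<\gamma_1<\gamma_2<\frac d{2s+d}$. Let the $N_i$ be the powers of $2^d$ in $[T^{\gamma_1},T^{\gamma_2}]$, so that $M\asymp\log T$ and $h_i\asymp(MN_i)^{-1/d}$. Take
$$\delta=1,\qquad a_i=\sqrt{M/N_i},\qquad\theta_i=c_1\sqrt{MN_i/T}.$$
For large $T$, the choice of $\gamma_1$ gives $2a_i\le\theta_i$, and the choices of $\gamma_2$ and $c_1$ give (12). The bound (14) has order $M/\sqrt T\asymp\rho_T$. The bump component on $Q_i$ lies in an $N_i$-dimensional ball of radius $a_i\sqrt V\le N_i^{-1/2}$. The label components lie in an $M$-dimensional ball of squared radius $V\sum_it_i^2\le CM/\sqrt T\le1/M$. Lemma 2 applies again. □

*Proof of Theorem 2.C.* Use the densities of the first or third row of the table. For small $c_1$, every $\eta=\theta\Psi_v$ has norm at most $1/2$ in the space concerned, so $f^\star=\eta$. By (11), distinct regression functions are at squared $\|\cdot\|_2$-distance at least $c\delta\theta^2\asymp\rho_T$. As shown above, every rule misidentifies $v$ with average probability at least $3/4$. Applying this to the rule that picks the regression function nearest to $\hat f$ proves (5). □

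*Proof of Corollary 1.* Functions in the ball are bounded by one. The embedding of the RKHS in $L_2(\mu)$ has squared Hilbert–Schmidt norm at most $\mu(\mathcal X)=4^d$. The ball therefore lies in an ellipsoid whose $j$-th semi-axis is at most $2^dj^{-1/2}$. Grouping the axes dyadically and using Lemma 2 shows that it has exponent $d/2$, with a constant depending only on $d$. Theorem 2.**A** gives the upper bound.

For the lower bounds take $\alpha=d/2$. Use the parameters of the first row if $d\le2s$. Otherwise use those of the third row, which satisfy (12) whenever $\alpha\ge s$. The reproducing kernel $\sum_l\psi_l(x)\psi_l(x')$ is bounded by one, and $\theta\Psi_v$ has norm $\theta\sqrt N\le1/2$ in its space. The proof of Theorem 2.**C** gives the lower bound $c\delta\theta^2$, which has the stated order. □

*Proof of Theorem 3.* Put
$$\Delta(N)=\sqrt{N/T}\,\min\big\{\sqrt{N/T},\,N^{-\alpha/d}\big\},\qquad N_*=\rho_T^{-d/(s+\alpha)}.$$
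By (3), $\Delta(N_*)=\rho_T$. If $\alpha<d/2$, both branches of $\Delta$ are increasing powers of $N$. If $\alpha<s$, the second branch exceeds the first at $N_*$ by a positive power of $T$. Moreover $N_*$ is smaller than both $T$ and $\rho_T^{-d/s}$ by a positive power of $T$, since $\alpha>0$.

Take $N\asymp T^{\varepsilon'}N_*$, the $d$-th power of an integer, with $\varepsilon'>0$ small. Then for small $\varepsilon>0$ the quantity $r=T^\varepsilon\rho_T$ satisfies
$$N=o(T),\qquad r=o(\Delta(N)),\qquad r^{1/s}=o(N^{-1/d}).\tag{15}$$

We use the densities (9), the bumps with $M=1$, and classes supported in $Q$. Each class has exponent $\alpha$ by Lemma 2. Up to an additive constant, the objective of (1) is
$$\Gamma(f)=\tfrac12\int f^2\hat p_X-\int f\hat m+\lambda\|f\|_\infty,\qquad\hat m(x)=\int y_1\hat p(x,y)\,dy.$$
Let $k_b$ be the predictor marginal of $b^{-n}\mathcal K(\cdot/b)$. Since $b\le1/8$ and $\mathcal K$ is symmetric, on $Q$ we have $\mathbb E\hat p_X=\delta$ and $\mathbb E\hat m=\delta\,k_b*\eta$.

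*Case 1: $b^s\ge r$.* Here smoothing erases the signal. Let $H$ be a large constant, and let $h$ be the largest admissible side not exceeding $r^{1/s}/H$. Take $\delta=h^s\asymp r$ and $\eta=c_0\sum_l\psi_l$, and let $\mathcal F=\{t\eta:|t|\le2\}$. Then $f^\star=\eta$ and $f_T=\hat t\eta$, where
$$|\hat t|\le|Z_1|/Z_2,\qquad Z_1=\int\eta\hat m,\qquad Z_2=\int\eta^2\hat p_X.$$
The bumps have mean zero and $\mathcal K$ is Lipschitz, so $\|k_b*\eta\|_\infty\le Ch/b\le C/H$. Thus $|\mathbb EZ_1|\le C\delta/H$, while $\mathbb EZ_2\ge c\delta$, with constants independent of $H$. Both $Z_1$ and $Z_2$ are means of bounded iid terms that vanish unless $X_t\in Q'$. Their variances are $O(\delta/T)=o(\delta^2)$. For large $H$ we get $|\hat t|\le1/2$ with probability tending to one, and then $\|f_T-f^\star\|_2^2\ge cr$.

*Case 2: $\lambda\ge r$.* Here the penalty erases the signal. Let $\eta$ be $c_0$ times a single bump on $Q$. Take $\delta=r/4$ and $\mathcal F=\{t\eta:|t|\le2\}$. We have $\Gamma(f)\ge(\lambda-2\int_Q\hat p_X)\|f\|_\infty$. By Markov's inequality the bracket is positive with probability at least $1/2$. In that event $f_T=0$ and $\|f_T-f^\star\|_2^2\ge cr$.

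*Case 3: $b^s<r$ and $\lambda<r$.* Here the program fits noise. Take $\delta=1$ and $\eta=0$, and divide $Q$ into the $N$ cells of (15), so that $b=o(h)$. Each $\xi_l=\int\psi_l\hat m$ is a mean of centered, bounded iid terms. These terms vanish outside an event of probability $O(1/N)$, and differ from $Y_{t,1}\psi_l(X_t)$ by $O(b/h)$. Hence $\mathbb E\xi_l^2\asymp1/(TN)$ and, since $N\le T$, $\mathbb E\xi_l^4\le C/(TN)^2$.

Hölder's inequality gives $\mathbb E|\xi_l|\ge c/\sqrt{TN}$. So $S=\sum_l|\xi_l|$ satisfies $\mathbb ES\ge c\sqrt{N/T}$ and $\mathbb ES^2\le CN/T$. By the Paley–Zygmund inequality, $\mathbb P(S\ge c_2\sqrt{N/T})\ge c_2$ for some $c_2\in(0,1)$.

Put $a=\frac{c_2}8\min\{\sqrt{N/T},N^{-\alpha/d}\}$, $W=a\sqrt{N/T}\asymp\Delta(N)$ and $t_0=\sqrt{c_2W/8}\ge a$. Let
$$\mathcal F=\Big\{t\Big(t_01_Q+a\sum_lv_l\psi_l\Big):\ t\in[0,1],\ v\in[-1,1]^N\Big\}.$$
This class is convex, its members are bounded by $2t_0=o(1)$, and $f^\star=0$. We have $\lambda=o(W)$ and $t_0\int_Q\hat m=O_{\mathbb P}(\sqrt{W/T})=o_{\mathbb P}(W)$.

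At $t=1$ and $v_l=\mathrm{sign}\,\xi_l$, we get $\Gamma\le-aS+c_2W/4+o_{\mathbb P}(W)$. Uniformly over $t\le1/2$ and $v$, we have $\Gamma\ge-aS/2-o_{\mathbb P}(W)$. Since $aS\ge c_2W$ with probability at least $c_2$, every minimizer has $t>1/2$ with probability at least $c_2-o(1)$. In that event $\|f_T\|_2^2\ge t_0^2\mu(Q)/4\ge c\Delta(N)\ge cr$. □
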